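# Replication of Clusters Formed by Graph-Theoretic Cluster Methods

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Day's attenuation index measures a cluster by the number of lines that must be deleted before the cluster is lost. In this paper I ask whether a cluster that survives many deletions can be recovered from each of several disjoint sets of its lines. For the methods $\kappa_k$, based on point connectivity, the answer is yes. For every $k$ there is a constant $c$ with the following property: if a graph on more than $k$ points remains $2(2t)^c$-line-connected after the deletion of any set of fewer than $k$ points, then it contains $t$ line-disjoint $k$-connected spanning subgraphs. The graph need not be $(k+1)$-connected, and the bound does not depend on its size. The proof uses the strong thin tree theorem of a 2026 preprint. For Jardine and Sibson's $B_k$ methods with $k\ge2$, the answer is no.

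## 1. INTRODUCTION AND SUMMARY

A flat cluster method [7, 9] enlarges a graph $G$ to the least member of a prescribed family that contains it, and takes the cliques of the enlarged graph as clusters. For the method $\kappa_k$, the family consists of the graphs whose maximal $k$-connected subgraphs are complete. The methods $\lambda_k$ and $\delta_k$ use instead the maximal subgraphs that are $k$-line-connected, or connected with minimum degree at least $k$. For $B_k$, the family consists of the graphs in which no $k+2$ points induce a complete graph less one line.

Let $Q$ be a cluster of more than $k$ points formed by one of these methods $\rho$. Call a spanning subgraph of the induced graph $\langle G|Q\rangle$ a *certificate* if $\rho$ enlarges it to the complete graph on $Q$. In the terminology of Day [7], $Q$ is *authentic* when it has a certificate. His attenuation index is a normalization of

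$$n(Q)=\text{the least number of lines meeting every certificate.}$$

There is an equally natural dual measure, the *replication number*

$$t(Q)=\text{the greatest number of pairwise line-disjoint certificates.}$$

If $t(Q)\ge2$, the evidence for the cluster can be divided between two investigators so that each of them finds it. Clearly $t(Q)\le n(Q)$. Does a large value of $n(Q)$ force a large value of $t(Q)$?

For $\delta_k$ and $\lambda_k$, which include single linkage, it does. The graph $\langle G|Q\rangle$ is $n(Q)$-line-connected, so it has $\lfloor n(Q)/2\rfloor$ line-disjoint spanning trees [13, 15], and any $k$ of these form a certificate.

For $\kappa_k$, the certificates are the $k$-connected spanning subgraphs. (A graph with a separating set of fewer than $k$ points lies in a union of two complete graphs that $\kappa_k$ leaves unchanged.) Thus $n(Q)$ is the least line connectivity that remains after deleting fewer than $k$ points from $\langle G|Q\rangle$.

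Packings of such subgraphs have been studied in connection with a conjecture of Kriesell. Jordán [11] found $t$ of them for $k=2$ in every $6t$-connected graph, and Cheriyan, Durand de Gevigney, and Szigeti [5] weakened this hypothesis to a mixed one that still implies 3-connectivity. Garamvölgyi, Jordán, Király, and Villányi [8] showed that connectivity $10k(k+1)t$ suffices for every $k$. Bai, Bang-Jensen, and Yan [2] reduced this to $k(k+1)t$, and Belgi and Nutov [4] obtained $(1+\varepsilon)kt$ when $k\ge C_\varepsilon\log|Q|$.

All these results need spare point connectivity, which a large $n(Q)$ does not supply. Two large complete graphs sharing $k$ points, for example, have connectivity exactly $k$. Karger's sampling theorem [12], applied after each deletion of points, does apply to such graphs, but it loses a factor $\log|Q|$.

The main result of this paper is that, for each fixed $k$, the replication number of a $\kappa_k$ cluster is bounded below by a positive power of $n(Q)$, up to a constant factor and rounding. This follows from a stronger statement: when $n(Q)$ is large, some certificate uses only a small fraction of every cut, including the cuts obtained after deleting fewer than $k$ points. One deep result is used without proof, namely the strong thin tree theorem of the preprint [14].

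Section 2 states that theorem and derives two selection lemmas. Sections 3–5 raise the connectivity of a subgraph by one while keeping it thin, and Sec. 6 completes the proof. Section 7 shows that $B_k$ clusters, for $k\ge2$, may have $n(Q)$ arbitrarily large and $t(Q)=1$.

## 2. THIN SETS OF LINES

In Secs. 2–6 graphs are finite and loopless, and parallel lines are allowed. A *cut* is a function $f$ from the points to $\{-1,0,1\}$ that takes both values $\pm1$ and has fewer than $k$ zeros. A line is *cut* by $f$ if its endpoints have opposite signs, and $F(f)$ denotes the number of cut lines in a set $F$.

A graph $G$ is *$(k,s)$-robust* if it has more than $k$ points and $G(f)\ge s$ for every cut $f$. A set $F$ of its lines is *$\varepsilon$-thin* if $F(f)\le\varepsilon G(f)$ for every cut $f$. The letter $c$ denotes constants depending only on $k$, not necessarily the same at each occurrence. Since $G(f)/s\ge1$, any such constant is at most $cG(f)/s$.

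The following statement concerns cuts without zeros. It was conjectured by Goddyn in a weaker form, and in this form by Asadpour et al. [1].

THEOREM A (OpenAI [14])

*There is an absolute constant $C$ such that every $s$-line-connected multigraph on at least two points has a spanning tree containing at most a fraction $C/s$ of the lines across each bipartition of its points.*

For a linear order $\pi$ of the points, let $\pi(f)$ be the number of sign changes of $f$ along $\pi$, zeros being skipped.

LEMMA 1

*Every $(k,s)$-robust graph $G$ has a $(c/s)$-thin spanning tree, and an order $\pi$ such that $\pi(f)\le cG(f)/s$ for every cut $f$.*

*Proof.* Use induction on $k$. If $k\ge2$, each graph $G-x$ is $(k-1,s)$-robust. It therefore has an order $\pi_x$ with $\pi_x(f)\le cG(f)/s$ whenever $f(x)=0$. If $k=1$, take $\pi_x$ arbitrary.

Replace each point $x$ by a path having one point for each line $xy$, arranged according to the position of $y$ in $\pi_x$. Give the lines of these paths multiplicity $s$. The new graph is $s$-line-connected. Apply Theorem A and contract the paths; the image of the tree contains a spanning tree $T$ of $G$.

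Given $f$, assign to the end at $x$ of a line $xy$ the first nonzero value among $f(x),f(y),1$. This bipartition cuts the same lines of $G$ as $f$ does. It also cuts at most $s(\pi_x(f)+2k)$ path lines at each zero $x$, and no other path lines. Its size is thus at most $cG(f)$, and $T(f)\le cG(f)/s$.

Now walk once around $T$, taking the lines at $x$ in the cyclic order given by $\pi_x$, and let $\pi$ be the order of first visits. A sign change in the walk arises in one of three ways: from a cut line of $T$, from a zero $x$ visited between consecutive neighbors of opposite signs, or from a run of zeros using a line of $T$ that joins two zeros. Hence

$$\pi(f)\le 2T(f)+\sum_{f(x)=0}(\pi_x(f)+1)+2k\le cG(f)/s.\qquad\blacksquare$$

An *arc* is a line with one endpoint designated as its head and the other as its tail. Let $b\ge2$ be an integer. A *bundle* is a set of $b^2$ arcs. It is *plain* for $f$ if its heads all have the same nonzero sign, or if its tails all have the same nonzero sign and no head is a zero.

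LEMMA 2

*Let $G$ be $(k,s)$-robust with $s\ge b$, and let a family of bundles be given in which each line occurs at most twice. One can select a line from each bundle so that the selected set $T$ satisfies*

$$T(f)\le cG(f)/b+cb\,\nu(f)$$

*for every cut $f$, where $\nu(f)$ is the number of bundles that are not plain.*

*Proof.* First consider a sequence of items partitioned into groups of $b$. Join consecutive items by $b$ parallel lines, and join a new point for each group to the items of that group. This graph is $b$-line-connected, and a spanning tree has a line at each new point. By Theorem A we can select one item from each group with the following property. For any signs given to the items and groups, the number of selected items disagreeing with their groups is at most $C/b$ times the number of all disagreeing items, plus $C$ times the number of sign changes in the sequence.

Fix a head $y_Z$ of each bundle $Z$. Divide each bundle into $b$ groups and apply the selection to the tails. This leaves $b$ arcs of each bundle. Regard these as one group and apply the selection to their heads. In both sequences, arrange the ends by the order $\pi$ of Lemma 1, breaking ties by the position of $y_Z$ in $\pi$.

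Given $f$, assign to an end of $Z$ at $x$ the first nonzero value among $f(x),f(y_Z),1$. Each sequence then has at most $cG(f)/s$ sign changes. Give all groups of $Z$ one common sign. If $Z$ is plain, this sign can be chosen so that exactly $Z(f)$ of its ends disagree with it; otherwise at most $2b^2$ disagree. Every selected line that is cut has a disagreeing end. Adding the two estimates proves the lemma. ∎

## 3. POCKETS

Throughout Secs. 3–5, $G$ is $(k,s)$-robust, $1\le j<k$, and $H$ is a $\delta$-thin $j$-connected spanning subgraph of $G$. A point $r$ is fixed as root. The letter $K$ denotes quantities bounded by $b^c$, and $s$ is assumed to exceed a suitable such quantity.

Paths, neighborhoods, and connectedness refer to $H$ unless another graph is named. Write $N(S)$ for the set of neighbors of $S$ outside $S$, and put $N[S]=S\cup N(S)$.

Given a cut $f$, let $Y$ consist of its zeros and the endpoints of the cut lines of $H$. Then

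$$|Y|\le c(\delta+1/s)G(f).\tag{1}$$

A connected set avoiding $Y$ has constant nonzero sign, and each of its neighbors has that sign or is a zero. This observation will be used repeatedly.

Every nonempty $S$ with $r\notin N[S]$ has $|N(S)|\ge j$. Call $S$ *tight* if equality holds, and call a connected tight set a *pocket*. Thus the pockets of a $j$-set $X$ not containing $r$ are the components of $H-X$ that miss $r$. A line *leaves* $S$ if it joins $S$ to a point outside $N[S]$; as an arc, it has its head in $S$. At least $s$ lines of $G$ leave every pocket.

The following facts are standard in connectivity augmentation (compare [6, 10]).

(T1) Each component of a tight set $S$ is a pocket with neighborhood $N(S)$.

(T2) If tight sets $S,T$ intersect, then $S\cup T$ and $S\cap T$ are tight, and $N[S\cap T]=N[S]\cap N[T]$. Indeed, $|N(S\cup T)|+|N(S\cap T)|\le2j$, and both terms are at least $j$.

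(T3) For a point $u$ of a tight set, choose $j$ internally disjoint paths from $u$ to $r$, called *strands*. If $S$ is any tight set containing $u$, then $N(S)$ consists of one point on each strand, and $S$ meets each strand exactly in the part before that point.

LEMMA 3

*Let $W$ be a multiset of points of a pocket $R$. There is a point $u\in R$ such that every pocket inside $R$ that avoids $u$ contains at most $(1-\frac1{j+2})|W|$ members of $W$.*

*Proof.* Call a pocket inside $R$ heavy if it contains more members than this. Any $j+2$ heavy pockets have a common point. Suppose that some minimal family of heavy pockets has empty intersection. Take $j+2$ of its members, and take strands from a common point of these.

Among these members choose $j$ that include, for each strand, one meeting it in the shortest segment. Their intersection $I$ is tight. The other two members are distinct, so one of them, say $S$, has $N(S)\ne N(I)$. Then $S$ contains a point of $N(I)$, and $I$ avoids $N(S)$. Every component of $I$ is adjacent to that point, so $I\subseteq S$. Thus $S$ is redundant, contrary to minimality. ∎

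Adding a line that leaves each pocket need not raise the connectivity, since two pockets of the same set may merely be joined to each other. The next lemma removes this difficulty.

LEMMA 4

*There is a $(c/b+K(\delta+1/s))$-thin set $F$ such that, for every $j$-set $X$ not containing $r$, no line of $G$ joins two components of $(H\cup F)-X$ that both miss $r$.*

*Proof.* Following [6], call $X$ a *shredder* if it has at least two pockets. Only shredders need attention. Let $R_X$ be the union of the pockets of $X$.

*Nesting.* Suppose that pockets $A$ and $E$ of distinct shredders $X$ and $X'$ intersect. I claim that all pockets of one shredder lie in a single pocket of the other.

If $X'\subseteq N[A]$, then the points outside $A\cup X'$ form a connected set containing $r$, so $R_{X'}\subseteq A$. The case $X\subseteq N[E]$ is symmetric. If $E$ avoids $X$, then $E\subseteq A$ and the first case holds.

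Otherwise take $x\in X\cap E$. By (T1) and (T2),

$$X'\cap R_X\subseteq N(R_X\cap R_{X'})=N(A\cap E)\subseteq N[A].$$

A second pocket $A'$ of $X$ therefore avoids $X'$. It is adjacent to $x$, so $A'\subseteq E$ and $X\subseteq N[E]$. This proves the claim.

*Construction.* For each shredder $X$, apply Lemma 1 repeatedly to $G-X$ to obtain $b^2$ line-disjoint spanning trees. Their union $G_X$ is $b^2$-line-connected, and $G_X(f)\le KG(f)/s$ whenever $f$ vanishes on $X$.

Treat the shredders in order of decreasing $|R_X|$, placing *marks* on points and counting them with multiplicity. After $X$ is treated, each of its pockets will carry at most $b^2$ marks. By nesting, $R_X$ then carries at most $b^2$ marks before $X$ is treated. Regard the components of $H-X$ as single nodes, and proceed in two steps.

(a) Consider the graph formed by $G_X$ on the pockets of $X$. Let $U$ be the union of its components that contain a marked pocket. Extend a spanning forest of $G_X$ on $U$ to a spanning forest of $G$ on $U$; this needs at most $b^2$ further lines. Delete unmarked leaves repeatedly. Put the remaining lines in $F$ and mark their endpoints.

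(b) Call the root node and the marked pockets *attached*. While an unattached pocket exists, take a component of $G_X$ on the unattached pockets. Choose $b^2$ lines of $G_X$ from this component to attached nodes, and make them a bundle with heads in the component. Join the pockets containing the heads by a minimal tree of $G_X$ within the component, and put its lines in $F$. Mark the heads and the endpoints of the tree lines.

In (a), a pocket with $d$ old marks has degree at most $b^2-d$. In (b), the same holds for a pocket with $d$ heads. The bound on marks is therefore maintained. No point is a head in two bundles, so Lemma 2 applies. Add its selected lines to $F$.

In $(H\cup F)-X$, every pocket is now joined either to the root or to a pocket marked by the end of (a) in its own component of $G_X$. Suppose that two pockets are adjacent in $G$ and neither is joined to the root. They then lie in the same component of $G$ on $U$, and the forest of (a) joins them. Thus $F$ has the required property.

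*Thinness.* Fix a cut $f$. It vanishes on at most $2^k$ shredders $X$. Each of these contributes at most $b^2+G_X(f)$ cut forest or tree lines. Each also contributes at most $|Y|+G_X(f)$ bundles that are not plain, since such a bundle has a cut line in its tree or a point of $Y$ in one of the pockets of its tree.

For every other shredder $X$, fix $x\in X$ with $f(x)\ne0$. Call a mark placed by $X$ *bad* if its value differs from $f(x)$. Every cut forest or tree line, and every bundle that is not plain, has a bad mark.

Let $a$ be a bad mark in a pocket $A$ of $X$. Then $A$ meets $Y$. Let $A^*$ be the smallest pocket of a shredder that contains $A\cap Y$. I claim that $a\in A^*$. If not, $A^*$ is a proper subset of $A$, and its shredder has another pocket $A'\subseteq A$. A path from $a$ to $x$ through $A$ can be rerouted through $A'$ so as to avoid $A^*$. All its points before $x$ then avoid $Y$, which gives $f(a)=f(x)$, a contradiction.

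The sets $A\cap Y$ form a laminar family, so there are at most $2|Y|$ possibilities for $A^*$. Each contains at most $b^2$ marks placed up to the time its shredder is treated. Hence there are at most $2b^2|Y|$ bad marks. Lemma 2 and (1) complete the proof. ∎

## 4. LINES LEAVING EVERY POCKET

This section and the next establish the following lemma.

LEMMA 5

*There is a $(c/b+K(\delta+1/s))$-thin set of lines of $G$ that contains a line leaving each pocket.*

The set will consist of certain *fixed* lines, together with the lines selected by Lemma 2 from certain bundles. Put $m=b^3$ and $\Lambda=jb^2$.

A pocket is *open* if no line fixed so far leaves it and it contains none of the *centers* chosen so far. By (T2), the maximal open pockets are disjoint. While one exists, choose a maximal open pocket $R$ and treat it as described below. The treatment chooses a center $u\in R$, fixes lines inside $R$, and forms bundles with heads in $R$. The treated pockets are called *regions*. They form a laminar family, which we view as a rooted forest. The rule for choosing $u$ is given in the proof of Lemma 7.

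### *Treatment of a region*

Take strands $L_1,\dots,L_j$ from $u$. Of two points on a strand, the one nearer to $u$ is *lower*. A *bridge* is a component of what remains of $R$ when the strands are removed.

A point of $R$ on $L_q$ is its own *$q$-anchor*. The $q$-anchor of a point in a bridge is the lowest point of $L_q\cap R$ adjacent to that bridge, if there is one. Let $S$ be a pocket with $u\in S\subseteq R$. By (T3), each bridge lies inside $S$ or outside $N[S]$. Consequently:

(A) A point of $R$ lies in $S$ if and only if one of its anchors does.

Put $S_0=R$. Step $i$ chooses a *pivot* $a_i\in S_i$. Then $S_{i+1}$ is the largest pocket inside $S_i$ that contains $u$ and avoids $a_i$. If there is none, the treatment ends and $S_{i+1}$ is empty.

An arc with head in $R$ is *inner* if its tail is in $R$, and *outer* otherwise. An outer arc has *class* $x$ if its tail is $x\in N(R)$, and class $\infty$ if its tail is outside $N[R]$. An arc is *fresh* if it has not yet been put in a bundle.

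**Outer step.** Suppose that, for some class and some $q$, at least $\Lambda$ fresh arcs of that class leave $S_i$ and have heads with $q$-anchor in $S_i$. Take the $\Lambda$ arcs with lowest anchors, and let $a_i$ be the highest of these anchors. By (T1)–(T3) there is a least pocket containing $u$ and $a_i$, and by (A) it contains these heads. Inside it choose a minimal pocket $T_i$ containing the heads of $\Lambda$ fresh arcs of the class. Form a bundle from $b^2$ of these arcs.

For class $\infty$, the $b^2$ arcs must have the same *label*, defined as follows. For a tail $v$, let $R_v$ be the smallest region containing $R$ with $v\in N[R_v]$. Choose a path from $v$ to $R$ that lies in $R_v$ after its first point. The label is the first point of $N(R)$ on this path. If $R_v$ does not exist, any point of $N(R)$ serves as label. There are $j$ possible labels, so the choice can be made.

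After this step, fewer than $\Lambda$ fresh arcs of the class have their $q$-anchor in $S_{i+1}$. Hence a region has at most $j(j+1)$ outer steps.

**Inner step.** This step is taken when no outer step is available. It requires some lists of arcs.

A point $v\in R$ is *released* at step $h$ if $v\in N[S_h]\setminus N[S_{h+1}]$. By (A), there is then a $p$ such that the points of $N(S_h)$ and $N(S_{h+1})$ on $L_p$ are distinct and the $p$-anchor of $v$ lies between them, possibly at either end. Fix such a $p$, and call this anchor the *base* of $v$.

The *list* $(p,q)$ consists of the inner arcs whose tails have been released with base on $L_p$ and whose heads have a $q$-anchor. Call these points the base and the anchor of the arc. Order the list by the step of release, and within a step from higher base to lower. Thus the list grows only at its end, and bases never rise along it. An arc of the list is *live* at step $i$ if its anchor is in $S_i$. Live arcs leave $S_i$, and every inner arc leaving $S_i$ is live in some list.

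The *level* of an arc is the greatest length of a subsequence of its list that ends with it and along which anchors never fall. The arcs of each level $1,\dots,m$ form a *shallow* sublist, along which anchors fall strictly. The remaining arcs form the *deep* sublist.

Choose a sublist having at least $3m+1$ live arcs; Lemma 7 will show that one exists.

- If it is shallow, its last $2m+1$ arcs form a *block*. Fix the middle one.
- If it is deep, fix a live arc with lowest anchor. This arc and $m-1$ other live arcs of the sublist form a block.

The pivot $a_i$ is the head of the fixed arc.

### *Properties of the construction*

Every pocket $S$ with $u\in S\subseteq R$ is left by a fixed line or by all arcs of a bundle. To see this, take the last $i$ with $S\subseteq S_i$. Then $a_i\in S$, and step $i$ supplies the line or bundle. Every pocket eventually ceases to be open, so the fixed lines and any selection from the bundles include a line leaving each pocket. It remains to prove thinness.

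After an inner step, at most $m$ of the arcs then in the chosen sublist remain live, and none do if it is deep. The next block from that sublist therefore has strictly lower anchors, and its tails are released at strictly later steps.

The *head window* of a block is the subpath of $L_q$ spanned by its anchors, together with the bridges containing its heads. Its *tail window* is defined in the same way from its bases and tails. Windows are connected subsets of $R$. For a given sublist, the head windows are disjoint. Each point lies in at most two of its tail windows, because the boundary point on $L_p$ moves strictly down whenever a base is assigned there.

The *primary marks* of $R$ are the heads of its bundles, the pivots of its outer steps, and the points of the sets $N(T_i)\cap R$. There are at most $cb^2$ of them. Its *secondary marks* are the head, tail, anchor, and base of each fixed arc.

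LEMMA 6

*Let $R'$ be a region properly inside $R$ that contains no primary mark of $R$. Then $R'\subseteq S_i\setminus S_{i+1}$ for some $i$, and $R'$ meets at most $cm$ windows of $R$.*

*Proof.* Take the last $i$ with $R'\subseteq S_i$. The pivot $a_i$ is not in $R'$: it would be either a primary mark or the head of a fixed line leaving $R'$. If $R'$ met $S_{i+1}$, then $R'\cup S_{i+1}$ would contradict the maximality of $S_{i+1}$. Thus $R'\subseteq S_i\setminus S_{i+1}$, and $R'$ contains no pivot.

Fix a sublist. At most $3j$ of its windows meet $N(R')$, and any other window meeting $R'$ lies inside it. Such a window is a tail window, since head windows contain pivots. The tail of its fixed arc is either released at step $i$ or is the point of $N(S_{i+1})$ on $L_p$. There are therefore at most two such windows. Finally, there are $j^2(m+1)$ sublists. ∎

LEMMA 7

*The centers can be chosen so that the construction can be completed and, for some $M\le cb^2$, every region $R'$ has the following properties.*

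(i) *It contains at most $M$ primary marks of larger regions.*

(ii) *At most $K$ larger regions have a mark or a center in $N[R']$.*

*Proof.* The first load of a region $R$ is the multiset of primary marks of larger regions that lie in $R$. Its second load is the multiset of secondary marks in $R$ belonging to those larger regions that have no primary mark in $R$. Choose the center by Lemma 3, applied to the first load at even depths of the forest and to the second load at odd depths.

On passing to a child, the first load gains at most $cb^2$. At every other generation its inherited part is multiplied by at most $1-\frac1{j+2}$. This proves (i).

In particular, at most $cb^2$ arcs with heads in $R$ are not fresh. If no outer step is available, at most $cb^2$ outer arcs leave $S_i$. Since $s$ is large, some sublist then has $3m+1$ live arcs, as required.

On passing from $R$ to a child, the second load gains marks only from $R$ and from the at most $M$ regions having primary marks in $R$. By Lemma 6, each of these contributes at most $cm$. The same recurrence now bounds the second load by $K$.

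Thus at most $K$ larger regions have marks in any given region. The regions having a mark at a given point are nested, and the smallest of them contains that point, so they too number at most $K$. Centers are distinct, and a center lies in no smaller region. Since $|N(R')|=j$, assertion (ii) follows. ∎

## 5. THINNESS OF THE CONSTRUCTION

Fix a cut $f$. A region $R$ *owns* the inner arcs that leave one of its sets $S_i$. Let $O_R$ be the number of cut lines that it owns. The owners of a line are nested. By Lemma 6, the smallest owner contains a primary mark of each of the others. Hence

$$\sum_R O_R\le(M+1)G(f).\tag{2}$$

A region avoiding $Y$ has no cut fixed line, and its bundles are plain. Group the other regions according to the set $R\cap Y$ and the set of zeros in $N(R)$. Each group is a chain under inclusion.

There are at most $2|Y|$ sets $R\cap Y$. Among regions with the same such set, the set of zeros in $N(R)$ can only shrink as $R$ does. There are therefore at most $2k|Y|$ chains.

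Let $R^*$ be the smallest region of a chain. Another region of that chain is *regular* if none of its marks, and not its center, lies in $N[R^*]$. By Lemma 7, all but $K$ regions of each chain are regular.

LEMMA 8

*At most $K|Y|$ bundles are not plain.*

*Proof.* It suffices to bound their number by $K$ for the regular regions of one chain. Let $R^0$ be the largest region of the chain. In a regular region $R$ no head is a zero, so a bundle of class $x$ is plain if $f(x)\ne0$.

A bundle of class $\infty$ whose tails all lie in $N[R^0]$ is also plain. Indeed, every zero of $N[R^0]$ lies in $N[R]$, so no tail $v$ is a zero. After $v$, the path from $v$ to its label lies in $R^0\setminus R$, which avoids $Y$. Hence all tails have the sign of the common label.

At most $k$ kinds of bundle remain: class $x$ for a zero $x\in N(R^*)$, and class $\infty$ with some tail outside $N[R^0]$. Fix a kind. Let $R_1\supset R_2\supset\cdots$ be the regular regions of the chain having a bundle of this kind that is not plain.

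Suppose that $R'=R_{M+2}$ exists. Then it contains no primary mark of some $R_a$ with $a\le M+1$. Let $T$ be the minimal pocket from which the bundle of $R_a$ was drawn. The bundle is not plain, so $T$ meets $Y$ and hence meets $R'$. Since $R'$ avoids $N(T)$ and the heads of that bundle, it is a proper subset of $T$.

By minimality, fewer than $\Lambda$ arcs that were then fresh and of that class for $R_a$ have heads in $R'$. But each $R_i$ with $i\ge M+2$ puts a different such arc in a bundle. The sequence therefore has fewer than $M+2+\Lambda$ terms, and each region has at most $j(j+1)$ bundles. ∎

The next lemma accounts for the use of levels. A chain may be arbitrarily long, so its regular regions cannot be allowed even one uncompensated cut line each.

LEMMA 9

*A regular region $R$ has at most $cO_R/m$ cut fixed lines.*

*Proof.* Suppose that it has one, and assume that $f(u)=1$. Let $X_0$ be the common set of zeros in $N(R)$ and $N(R^*)$. Let $A^\pm$, $D^\pm$, and $I^\pm$ be the sets of points of sign $\pm1$ in $N(R)$, $N(R^*)$, and $R\setminus N[R^*]$, respectively.

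The endpoints of a cut fixed line show that both sets $I^\pm$ are nonempty. Since $R\setminus R^*$ avoids $Y$,

$$N(I^\pm)\subseteq X_0\cup A^\pm\cup D^\pm.$$

The two bounds $|X_0|+|A^\pm|+|D^\pm|$ sum to $2j$. Hence both sets $I^\pm$ are tight, equality holds in the inclusions, and the unions are disjoint. In particular $D^\pm\subseteq R$.

The same count applies to $J^\pm=I^\pm\cup D^\pm\cup R^*$. It shows that these sets are tight, with

$$N(J^\pm)=X_0\cup A^\pm\cup D^\mp.$$

Apply (T3) to $I^+$ and $J^+$, which both contain $u$. It follows that $N(R^*)$ lies on the strands. Moreover, within $R$ each strand runs first through $I^+$, then through $N[R^*]$, and then through $I^-$; the later parts may be empty. Call the middle part the *gap*.

Each bridge lies inside $R^*$ or outside $N[R^*]$. A point with an anchor outside the gap therefore has the sign of that anchor. This sign is positive below the gap and negative above it.

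Consider a block whose anchors lie on one side of the gap of $L_q$, and whose bases lie on one side of the gap of $L_p$. If its fixed arc is cut, then all its arcs are cut. Blocks of this sort account for at most $cO_R/m$ cut fixed lines.

The anchor and base of every fixed arc lie outside the gaps. Any other block therefore has a window containing an end of one of these two gaps. There are at most six such blocks in each sublist.

Let $e$ be a cut arc fixed at step $i$. It now suffices to find $m$ cut arcs, live at that step, in its sublist if that is shallow and in its list otherwise. There are three families of $m$ live arcs available, having respectively:

1. anchors no higher than that of $e$;
2. anchors no lower than that of $e$;
3. bases no lower than that of $e$.

For a shallow sublist, the two halves of the block supply these families. For a deep sublist, the block supplies the second, and the subsequence defining the level of $e$ supplies the first and third.

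By Lemma 6, $R^*$ lies inside $S_i$ or is disjoint from it. Suppose first that it lies inside. The part of $L_p$ in $R\setminus S_i$, and the bridges outside $S_i$, avoid $Y$. All live arcs of the list therefore have tails of one sign. If the head of $e$ is positive, the first family is cut; if it is negative, the second is cut.

Suppose instead that $R^*$ is disjoint from $S_i$. Then $S_i$ avoids $Y$, and all heads of live arcs are positive. The tail of $e$ is negative, so its base is above the gap, and the third family is cut. ∎

*Proof of Lemma 5.* Consider a region $R$ that meets $Y$ and is not regular. If a fixed arc is cut and both its windows avoid $Y$, then its whole block is cut. Thus $R$ has at most $cO_R/m$ cut fixed lines, plus one for each window meeting $Y$.

Partition $R$ into *cells*: the maximal smaller regions containing no primary mark of $R$, and the remaining single points. Each cell meets at most $cm$ windows. Let $n_R$ be the number of cells meeting $Y$.

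Order $Y$ so that every region meets it in an interval. Suppose that two consecutive points of $Y$ lie in different cells of $R$. The smallest region containing both is then either $R$ or a region containing a primary mark of $R$. By Lemma 7, each consecutive pair arises in this way for at most $M+1$ regions. Hence

$$\sum_R(n_R-1)\le(M+1)|Y|.$$

At most $K|Y|$ regions meeting $Y$ are not regular, so their windows contribute at most $K|Y|$ in all.

Together with Lemma 9 and (2), this bounds the number of cut fixed lines by

$$c(M+1)G(f)/m+K|Y|\le cG(f)/b+K|Y|.$$

Each arc lies in at most one bundle. Lemmas 2 and 8 therefore give a bound of the same form for the selected lines, and (1) completes the proof. ∎

## 6. REPLICATION OF $\kappa_k$ CLUSTERS

THEOREM 1

*For every positive integer $k$ there is a constant $c$ with the following property. If $0<\varepsilon\le\frac12$ and $s\ge\varepsilon^{-c}$, then every $(k,s)$-robust graph has an $\varepsilon$-thin $k$-connected spanning subgraph.*

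*Proof.* We obtain a thin $j$-connected spanning subgraph by induction on $j\le k$. Lemma 1 gives the case $j=1$.

Let $j<k$, and let $H$ be $\delta$-thin and $j$-connected. For a root $r$, apply Lemma 4 to $H$, obtaining $F$. Then apply Lemma 5 to $H\cup F$, obtaining $F'$.

Let $X$ be a $j$-set not containing $r$. Every component of $(H\cup F)-X$ that misses $r$ is left by a line of $F'$. By Lemma 4, that line goes to the component of $r$. Hence $(H\cup F\cup F')-X$ is connected.

Do this separately for $j+1$ distinct roots and take the union. Every $j$-set misses one of the roots, so the union is $(j+1)$-connected.

If the parameters used in Lemmas 4 and 5 are $b'$ and $b$, the thinness of the union is at most

$$c/b+b^c/b'+(bb')^c(\delta+1/s).$$

Choose $b$, then $b'$, then $1/\delta$, and finally $s$, each as a sufficiently large power of $1/\varepsilon$. The bound is then at most $\varepsilon$, and the induction hypothesis supplies $H$. ∎

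THEOREM 2

*Let $c$ be the constant of Theorem 1, and let $t$ be a positive integer. Every $(k,s)$-robust graph with $s\ge2(2t)^c$ contains $t$ line-disjoint $k$-connected spanning subgraphs. Consequently, every authentic $\kappa_k$ cluster $Q$ with more than $k$ points satisfies*

$$\left\lfloor\tfrac12\bigl(n(Q)/2\bigr)^{1/c}\right\rfloor\le t(Q)\le n(Q).$$

*Proof.* Apply Theorem 1 repeatedly with $\varepsilon=1/(2t)$, each time deleting the lines of the subgraph obtained. After fewer than $t$ deletions, every cut retains at least half of its lines, so the theorem still applies. For the last assertion, observe that $\langle G|Q\rangle$ is $(k,n(Q))$-robust. ∎

The hypothesis is necessary apart from the value of $s$, since a graph containing $t$ such subgraphs is $(k,t)$-robust. For graphs of high point connectivity, the results of [2, 4, 8] give much better numerical bounds. I do not know whether $t(Q)$ is at least a linear function of $n(Q)$ for each fixed $k$.

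## 7. THE $B_k$ METHODS

The $B_k$ method repeatedly adds the missing line to a complete graph on $k+2$ points less one line. This process is also known as graph bootstrap percolation. The argument below uses the description of the case $k=2$ by merging cliques [3]. It does not depend on Theorem A.

THEOREM 3

*For all $k\ge2$ and $n\ge1$, there is a graph with an authentic $B_k$ cluster $Q$ such that $n(Q)>n$ and $t(Q)=1$.*

*Proof.* Begin with points $z,v_1,\dots,v_{2n+1}$ and a large complete graph $C_0$. For each $(n+1)$-subset $I$ of the indices, add a path with points $w_{I,i}$, $i\in I$, in increasing order. Join $w_{I,i}$ to $v_i$, and join the last point of each path to $z$. Join $z$, each $v_i$, and the first point of each path to distinct points of $C_0$.

Call these lines, including those of the paths, the *skeleton*. The skeleton has no triangle. Enlarge each of its lines to a complete graph on $2n+k$ points, using new points. Next add a *fragile* line from each $v_i$ to a further point of $C_0$, using distinct points. Finally add $k-2$ *apex* points, adjacent to each other and to all other points. Let $Q$ be the whole point set.

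Suppose that at most $n$ lines are deleted. Each large complete graph, together with the apex points, has $k$ points untouched by the deletions, so $B_k$ restores it. Thereafter a point joins the clique containing $C_0$ as soon as it has two neighbors there other than apex points.

At least $n+1$ fragile lines survive, and their points $v_i$ join. The path on $n+1$ of these indices then joins, and $z$ follows. For any remaining $i$, take $I$ to consist of $i$ and $n$ surviving indices. The path for $I$ joins from both ends, finishing with $w_{I,i}$, and then $v_i$ joins. All other points follow. Hence $Q$ is authentic and $n(Q)>n$.

Of two line-disjoint certificates, one would contain at most $n$ fragile lines. Let $I_0$ be the set of their indices. Enlarge $C_0$ to a set $C_1$ by adding:

- the points $v_i$ with $i\in I_0$;
- the longest initial segment of each path whose indices lie in $I_0$;
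- each complete graph whose skeleton line now has both endpoints in the set.

No path is included in full, so $z\notin C_1$. Every skeleton point outside $C_1$ has at most one skeleton neighbor in $C_1$.

Consider the complete graph on $C_1$ together with the remaining large complete graphs. Any two of these share at most one point, and no three meet pairwise in three distinct points. Every triangle in their union therefore lies in one of them, and the union is unchanged by $B_2$. With the apex points added, it is unchanged by $B_k$. This graph is not complete, yet it contains the supposed certificate, a contradiction. ∎

Thus, for each fixed $k$, resistance to the deletion of lines guarantees replication for the methods $\delta_k$, $\lambda_k$, and $\kappa_k$. For $B_k$ it does so only in the single-linkage case $k=1$.
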